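# The Cost of Worker Order in Ring AllReduce with Exponential Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the workers in Ring AllReduce have independent exponential delays with worker-specific rates, the steady-state throughput is the same for every arrangement of the workers on the ring. We ask whether this also holds for the completion time, and find that it fails at leading order. For $N$ workers with arbitrary rates in an arbitrary order, we give a formula for the completion time with relative error $O(\sqrt{\log N/N})$. To this accuracy, a uniformly random order is best and attains the steady-state estimate, and sorting the workers by speed is worst. The largest possible ratio between the expected completion times of two orders converges to $4/3$. For heterogeneous rates that satisfy a regularity condition, such as a fixed fraction of stragglers with a fixed slowdown, we characterize the orders for which the steady-state estimate is asymptotically correct. In this regime, the excess over the estimate grows like $N$ for the sorted order, like $\sqrt N$ with an explicit limit law for a random order, and at most like $N^{1/3}(\log N)^{2/3}$ for a greedily balanced order.

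## I. Introduction

Distributed training commonly aggregates gradients with Ring AllReduce [2]. Its $N$ workers form a logical ring and pass chunks of data to their successors in $2(N-1)$ steps. Some workers, called *stragglers*, may be persistently slower than others. Even when they cannot be replaced, the system can choose where on the ring to put them.

Fazel, Burchard, and Liebeherr [1] recently modeled Ring AllReduce as a stochastic Petri net with exponential delays. They treat stragglers with a closed product-form queueing network, and estimate the completion time by $T^*=2(N-1)/\theta^*$, where $\theta^*$ is the steady-state throughput. They point out that $\theta^*$ does not depend on the positions of the stragglers. This leads to the question of the present paper: does the order of the workers affect the time to complete Ring AllReduce, and by how much?

There is a reason to expect an effect. The operation starts with one chunk ready at each worker, whereas in steady state the chunks accumulate at slow workers. If the slow workers are neighbors, a constant fraction of all chunks must move to one part of the ring. This takes a number of steps comparable to the entire operation.

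We answer the question in the model of [1], where each worker keeps its rate when it is moved. We first express the completion time as a maximum over arcs of the ring, and evaluate it with a relative error $O(\sqrt{\log N/N})$ that is uniform in the rates and the order. We then show that $T^*$ is a lower bound on the expected completion time of every order. A random order, which needs no knowledge of the rates, attains this bound asymptotically. Sorting by speed is asymptotically worst.

Our main finding is that the largest possible ratio between two orders converges to exactly $4/3$. The extreme case has one fifth of the workers as very slow stragglers. With this fraction and a slowdown factor of only 3, placing the stragglers side by side already adds at least 25% to the completion time of a large ring.

Under a regularity condition on the rates, we also give a necessary and sufficient condition for an order to attain $T^*$ asymptotically. For regular heterogeneous rates in random order, we obtain the limit distribution of the completion time. Its scale is $\sqrt N$, in contrast to the $N^{1/3}$ scaling that [1] finds for identical workers.

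Sec. II describes the model and earlier work. Sec. III derives the completion time of a given order, and Sec. IV compares orders. Sec. V treats regular rates, and Sec. VI concludes.

## II. Background and Related Work

### A. Ring AllReduce with Heterogeneous Workers

Let $N\ge2$ and $R=2(N-1)$, and read worker indices modulo $N$. Step $r$ of Worker$_i$ takes time $S_{i,r}\sim\mathrm{Exp}(\mu_i)$, and all delays are independent. A worker begins a step when both it and its predecessor have finished the previous one. The finishing times and the completion time $T$ are therefore given by [1, Lemma 4]

$$
\tau_{i,0}=0,\qquad \tau_{i,r}=\max\{\tau_{i,r-1},\tau_{i-1,r-1}\}+S_{i,r},\qquad T=\max_i\tau_{i,R}. \tag{1}
$$

An *order* is an assignment of a given collection of $N$ rates to the positions of the ring. The *sorted order* has $\mu_1\le\dots\le\mu_N$. We write $\mu_{\min}=\min_i\mu_i$.

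Continued for all $r$, Eq. (1) describes a cycle of $N$ exponential queues with $N$ tokens, initially one per queue. By the ergodic theorem, $r/\tau_{i,r}$ converges almost surely to the throughput $\theta^*$. By the product form [3], $\theta^*$ is symmetric in the rates, and so is the steady-state estimate

$$
T^*=R/\theta^*. \tag{2}
$$

### B. Related Analytical Results

Luo et al. [6] reorder workers to exploit unequal link costs in a cloud network. The effect studied here is different, since in Eq. (1) no delay distribution depends on the neighbors of a worker. Other work responds to stragglers or degraded links by changing the communication schedule [7], [8].

Weber [9] showed that the departures from an initially empty tandem of exponential queues do not depend in law on the order of the queues. The time to clear such a tandem is distributed as the largest eigenvalue of a complex Wishart matrix [10], [11]. Its fluctuations were found by El Karoui [12]. The variational formula that we use for a single tandem is due, in general form, to Emrah, Janjigian, and Seppäläinen [13], who also prove concentration bounds. Earlier versions appear in [14], [15], and two-sided bounds for general Gaussian matrices in [16]. Gravner, Tracy, and Widom [17] showed, for a growth model started from a corner, that random parameters can produce square-root fluctuations that dominate the cube-root ones.

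The tandem results concern quantities that are symmetric in the rates. To our knowledge, the dependence of the finite-horizon time in Eq. (1) on the order has not been analyzed before.

## III. Modeling the Completion Time Using Tandem Queues

In this section and the next, $C$ denotes an absolute constant that may change from line to line, and $\varepsilon_N=\sqrt{\log N/N}$. Lemmas 1–4 and Propositions 1–3 use only that $N-1\le R\le 2(N-1)$.

### A. Decomposition into Arcs

An *arc* is an integer interval $I=\{a+1,\dots,a+n\}$ with $1\le n\le R$, taken up to shifts by $N$. There are $NR$ arcs. An arc with $n>N$ contains some workers twice, and sums over $I$ count these workers twice.

Let $G_I$ be the maximum of $\sum_{r=1}^R S_{i_r,r}$ over integer sequences with $i_1=a+1$, $i_R=a+n$, and $i_{r+1}-i_r\in\{0,1\}$. Unrolling Eq. (1) gives

$$
T=\max_I G_I. \tag{3}
$$

Ring AllReduce is short enough that each $G_I$ behaves exactly like an open tandem, even if the arc wraps around the ring.

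**Lemma 1.** *Let $I$ have length $n$, and set $m=R-n+1$. Then $G_I$ is distributed as the time for $m$ waiting customers to clear $n$ independent exponential queues in tandem with rates $(\mu_i)_{i\in I}$. It is also distributed as the largest eigenvalue $\lambda_{\max}(W)$ of*
$$
W=\sum_{i\in I}\mu_i^{-1}\xi_i\xi_i^\dagger,
$$
*where the $\xi_i$ are $n$ independent standard complex Gaussian vectors in $\mathbb C^m$.*

**Proof.** Give site $(k,j)$ of an $n\times m$ grid the weight $S_{a+k,\,k+j-1}$. Then $G_I$ is the largest weight of an up-right path between opposite corners, which is the clearing time of a tandem with these service times.

Two distinct sites carry the same variable only if $k-k'=j'-j$ is a nonzero multiple of $N$. This requires $n,m>N$, which is impossible since $n+m\le 2N-1$. Hence the weights are independent. For independent weights, the equality in law with $\lambda_{\max}(W)$ is [10, Prop. 6.1]; see also [11, Thm. 1.1]. ∎

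For $0<z<\min_{i\in I}\mu_i$, define

$$
\gamma_I(z)=\frac{R-n}{z}+\sum_{i\in I}\frac1{\mu_i-z},\qquad g_I=\inf_z\gamma_I(z),\qquad \Lambda=\max_I g_I. \tag{4}
$$

Computing $\Lambda$ requires only $NR$ convex minimizations in one variable.

### B. Bounds for a Single Arc

The upper bound is a version of an exponential moment identity of Rains [15]. It has a short queueing proof.

**Lemma 2.** *For $0<w<z<\min_{i\in I}\mu_i$,*
$$
\mathbb E\,e^{(z-w)G_I}\le\Big(\frac zw\Big)^{R-n}\prod_{i\in I}\frac{\mu_i-w}{\mu_i-z}=\exp\int_w^z\gamma_I(u)\,du. \tag{5}
$$
*In particular, $\mathbb E[G_I]\le g_I$.*

**Proof.** Feed the tandem with Poisson arrivals of rate $w$, in equilibrium, and let $G_I$ be formed from the service times of $m$ consecutive customers. The sojourn time $V$ of the last of them is a sum of independent $\mathrm{Exp}(\mu_i-w)$ variables [18, Sec. 2.2]. The time $A$ between the first and the last of their arrivals is a sum of $m-1=R-n$ independent $\mathrm{Exp}(w)$ variables, and is independent of $G_I$.

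Since $G_I\le A+V$, we have
$$
\mathbb E\,e^{(z-w)G_I}\;\mathbb E\,e^{-(z-w)A}\le\mathbb E\,e^{(z-w)V},
$$
which is Eq. (5). Jensen's inequality and $z\downarrow w$ give $\mathbb E[G_I]\le\gamma_I(w)$. ∎

The lower bound must hold with no assumption on the rates. We adapt the rank-one resolvent method of Silverstein and Bai [19].

**Lemma 3.** *Every arc satisfies $\mathbb E[G_I]\ge g_I-C\sqrt{N\log N}/\mu_{\min}$.*

**Proof.** Rescale time so that $\mu_{\min}=1$. Then $g_I\le\gamma_I(1/2)\le2R$, so we may assume that $N$ is large.

1) *Concentration.* The quantity $\sqrt{\lambda_{\max}(W)}$ is the norm of the matrix with columns $\xi_i/\sqrt{\mu_i}$. It is thus a 1-Lipschitz function of independent real Gaussians of variance $1/2$. By Gaussian concentration [20, Thm. 5.6],
$$
\Pr\big(\sqrt{G_I}>\mathbb E\sqrt{G_I}+u\big)\le e^{-u^2},\qquad u\ge0. \tag{6}
$$
Put $t=(\mathbb E\sqrt{G_I}+\sqrt{2\log N})^2$ and $x=t+\sqrt N$. Since $\mathbb E[G_I]\le 2R$ by Lemma 2,
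$$
x\le\mathbb E[G_I]+C\sqrt{N\log N}\le CN. \tag{7}
$$
The event $\mathcal E=\{\lambda_{\max}(W)\le t\}$ has probability at least $1-N^{-2}$.

2) *Resolvent identities.* Let $W_i=W-\mu_i^{-1}\xi_i\xi_i^\dagger$ and $\mathcal E_i=\{\lambda_{\max}(W_i)\le t\}\supseteq\mathcal E$. On $\mathcal E_i$, set $H_i=(x-W_i)^{-1}$ and $y_i=\xi_i^\dagger H_i\xi_i$. The eigenvalues of $H_i$ lie in $[1/x,1/\sqrt N]$.

On $\mathcal E$, the matrix $x-W$ is positive definite. Hence $y_i<\mu_i$, and
$$
H:=(x-W)^{-1}=H_i+\frac{H_i\xi_i\xi_i^\dagger H_i}{\mu_i-y_i}.
$$
Taking the trace of $xH=\mathrm{Id}+WH$ yields
$$
x\operatorname{tr}H=m+\sum_{i\in I}\frac{y_i}{\mu_i-y_i}. \tag{8}
$$
The formula for $H$ bounds $\operatorname{tr}H-\operatorname{tr}H_i$ by $N^{-1/2}y_i/(\mu_i-y_i)$. Eigenvalue interlacing bounds it by $N^{-1/2}$. Using the first bound when $y_i\le1/2$ and the second otherwise, we get
$$
\operatorname{tr}H\le\operatorname{tr}H_i+2y_i/\sqrt N. \tag{9}
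$$

3) *Averaging.* Let $z_i=\mathbb E[y_i\mid\mathcal E]\in(0,\mu_i)$ and $h_i=\mathbb E[\operatorname{tr}H_i\mid\mathcal E]$. Since $\xi_i$ is independent of $W_i$,
$$
\mathbb E[\operatorname{tr}H_i;\mathcal E]\le\mathbb E[\operatorname{tr}H_i;\mathcal E_i]=\mathbb E[y_i;\mathcal E_i]\le\mathbb E[y_i;\mathcal E]+N^{-1/2}\,\mathbb E\big[|\xi_i|^2;\mathcal E^c\big].
$$
The Cauchy–Schwarz inequality and $\mathbb E|\xi_i|^4\le2m^2$ give $h_i\le z_i+2mN^{-3/2}$. Since $m\le xh_i\le CNh_i$, it follows that $h_i\le(1+C/\sqrt N)z_i$.

Eq. (9) holds for every $i\in I$, so
$$
\mathbb E[\operatorname{tr}H\mid\mathcal E]\le(1+C/\sqrt N)\,z,\qquad\text{where } z=\min_{i\in I}z_i<\min_{i\in I}\mu_i.
$$
The function $y\mapsto y/(\mu_i-y)$ is increasing and convex on $[0,\mu_i)$. Applying Jensen's inequality to Eq. (8) therefore gives
$$
(1+C/\sqrt N)\,xz\ \ge\ m+\sum_{i\in I}\frac z{\mu_i-z}\ \ge\ z\,g_I.
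$$
Divide by $z$ and use Eq. (7). ∎

### C. Completion Time of a Given Order

**Proposition 1** (Completion Time under Arbitrary Rates). *For all rates and every order,*
$$
\mathbb E\,|T-\Lambda|\ \le\ C\sqrt{N\log N}/\mu_{\min}\ \le\ C\varepsilon_N\Lambda.
$$

**Proof.** Let $\mu_{\min}=1$. As above, $\Lambda\le2R$. The arc consisting of a slowest worker shows that $\Lambda\ge R$, which gives the second inequality.

Let $U=(\sqrt T-\sqrt\Lambda)^+$. Lemma 2 and Eqs. (3) and (6) give $\Pr(U>u)\le NRe^{-u^2}$, so $\mathbb E[U^2]\le1+\log(NR)$. Hence
$$
\mathbb E(T-\Lambda)^+=\mathbb E\big[2\sqrt\Lambda\,U+U^2\big]\le C\sqrt{N\log N}.
$$
Lemma 3, applied to an arc that attains $\Lambda$, gives $\Lambda-\mathbb E[T]\le C\sqrt{N\log N}$. Finally, $|T-\Lambda|=2(T-\Lambda)^++\Lambda-T$. ∎

## IV. Analysis of Best and Worst Orders

### A. Steady-State Throughput

To compare $\Lambda$ with $T^*$, we use the fixed-population-mean approximation of Whitt [5]. Let $\theta\in(0,\mu_{\min})$ be the unique solution of

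$$
F(\theta)=N,\qquad\text{where } F(z)=\sum_{i=1}^N\frac z{\mu_i-z}. \tag{10}
$$

Set $q_i=\theta/(\mu_i-\theta)$. This is the mean length of an M/M/1 queue with arrival rate $\theta$ and service rate $\mu_i$, and $\sum_iq_i=N$.

We will twice use the Cauchy–Schwarz inequality in the form

$$
\frac1{a+b}\le\frac{u^2}a+\frac{(1-u)^2}b\qquad(a,b>0,\ u\in\mathbb R). \tag{11}
$$

**Lemma 4.** *For all rates, $\theta\le\theta^*\le(1+2/\sqrt N)\,\theta$. If $\max_iq_i\le K$, then $\theta^*\le(1+C_K/N)\,\theta$, where $C_K$ depends only on $K$.*

**Proof.** Every worker is idle with positive probability, so $\theta^*<\mu_{\min}$. Let $Q_i$ and $Q_i-\Delta_i$ be the stationary mean lengths of queue $i$ with $N$ and $N-1$ tokens, respectively. When driven by the same Poisson clocks, two such networks that differ by one token continue to do so. Thus $\Delta_i\ge0$ and $\sum_i\Delta_i=1$.

Mean value analysis [4] gives $\mu_iQ_i=\theta^*(1+Q_i-\Delta_i)$, that is, $Q_i=(1-\Delta_i)\theta^*/(\mu_i-\theta^*)$. Summing over $i$,
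$$
N\le F(\theta^*)\le N+\frac{\theta^*}{\mu_{\min}-\theta^*}. \tag{12}
$$
The left inequality gives $\theta\le\theta^*$.

Next, let $\eta=2/\sqrt N$ and $z=\theta^*/(1+\eta)$. Eq. (11) with $a=\eta z$, $b=\mu_i-\theta^*$, and $u=\Delta_i$ gives
$$
F(z)\le\sum_i\Big(\frac{\Delta_i^2}\eta+\frac{Q_i}{1+\eta}\Big)\le\frac1\eta+\frac N{1+\eta}\le N.
$$
Hence $z\le\theta$.

If all $q_i\le K$, then $\mu_{\min}\ge(1+1/K)\theta$, so the last term in Eq. (12) is bounded in terms of $K$ for large $N$. Since $F(z)/z$ is increasing, $\theta^*/\theta\le F(\theta^*)/N$, which proves the last claim. ∎

### B. Random Order

**Proposition 2** (Best Order). *For all rates and every order, $\mathbb E[T]\ge T^*$. If the order is uniformly random, and the expectation includes this choice, then*
$$
\mathbb E[T]\le\frac1\theta\Big(\sqrt R+\sqrt{\log(NR)}\Big)^2\le(1+C\varepsilon_N)\,T^*.
$$

**Proof.** Cutting paths after every $R$ steps bounds $\tau_{i,kR}$ by a sum of $k$ independent copies of $T$. Dividing by $k$ and letting $k\to\infty$ gives $R/\theta^*\le\mathbb E[T]$.

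For the upper bound, fix $b\in(0,1)$ and apply Lemma 2 with $z=\theta$ and $w=(1-b)\theta$:
$$
\mathbb E\big[e^{b\theta G_I}\mid\text{order}\big]\le(1-b)^{-(R-n)}\prod_{i\in I}(1+bq_i).
$$
The arc consists of at most one full lap of the ring and a uniformly random subset of the workers of a given size. By Maclaurin's inequality, the average product of $k$ out of $N$ positive numbers is at most the $k$-th power of their mean. The numbers $1+bq_i$ have mean $1+b$, so the expected product over $I$ is at most $(1+b)^n\le(1-b)^{-n}$.

Summing over arcs gives $\mathbb E\,e^{b\theta T}\le NR\,(1-b)^{-R}$. By Jensen's inequality and $-\log(1-b)\le b/(1-b)$,
$$
\theta\,\mathbb E[T]\le\frac{\log(NR)}b+\frac R{1-b}.
$$
Minimize over $b$ and apply Lemma 4. ∎

### C. Sorted Order

**Proposition 3** (Worst Order). *For all rates, the sorted order maximizes $\Lambda$. It therefore maximizes $\mathbb E[T]$ up to a factor $1+O(\varepsilon_N)$. Moreover, every order satisfies*
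$$
\Lambda\le\frac{R+2N}{R+N}\cdot\frac R\theta. \tag{13}
$$

**Proof.** The value $g_I$ depends only on the multiset of rates in $I$, and is nonincreasing in each of them. For $n\le N$, it is largest when $I$ consists of the $n$ slowest workers. For $n=N+k$, it is largest when the $k$ workers that occur twice are the slowest. The sorted order contains all of these arcs. The claim on $\mathbb E[T]$ follows from Proposition 1.

To prove Eq. (13), we use the same $z$ for every arc. Let $u=N/(R+N)$ and $z=\theta/(1+u^2)$, and write
$$
\gamma_I(z)=\frac Rz+\sum_{i\in I}d_i,\qquad d_i=\frac1{\mu_i-z}-\frac1z.
$$
A full lap contributes $(F(z)-N)/z\le0$ to the sum. Since $\mu_i-z=u^2z+(\mu_i-\theta)$, Eq. (11) gives
$$
d_i\le\frac{(1-u)^2}{\mu_i-\theta}=\frac{(1-u)^2q_i}\theta.
$$
After a full lap is removed, if there is one, each worker occurs in $I$ at most once. As the $q_i$ are positive with sum $N$,
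$$
\theta\,\gamma_I(z)\le R(1+u^2)+N(1-u)^2=R+\frac{RN}{R+N}.\qquad∎
$$

Our main result follows by showing that this bound is asymptotically attained.

**Corollary 1** (Cost of Worker Order). *For $R=2(N-1)$,*
$$
\sup_{\text{rates}}\ \frac{\max_{\text{orders}}\mathbb E[T]}{\min_{\text{orders}}\mathbb E[T]}\ =\ \frac43+O(\varepsilon_N).
$$

**Proof.** Propositions 1 and 3 and Lemma 4 bound the numerator by $(4/3+O(\varepsilon_N))T^*$. The denominator is at least $T^*$ by Proposition 2.

For the converse, take $N_S=\lfloor N/5\rfloor$ stragglers with rate $1/s$, where $s>1$, and give all other workers rate 1. If the stragglers form an arc $I$, then
$$
\Lambda\ge g_I=s\big(\sqrt{N_S}+\sqrt{R-N_S}\big)^2=\Big(\frac85+O(1/N)\Big)sR.
$$
By Propositions 1 and 2, the ratio of the expected completion times of this order and of a random order is at least $\frac85\beta-O(\varepsilon_N)$, where $\beta=s\theta\in(0,1)$. Eq. (10) reads
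$$
N_S\frac\beta{1-\beta}+(N-N_S)\frac\beta{s-\beta}=N. \tag{14}
$$
For $s=N$, the second term is at most 2. Then $\beta=5/6+O(1/N)$, and $\frac85\cdot\frac56=\frac43$. ∎

For the Reduce-Scatter phase alone, where $R=N-1$, the same proof gives the constant $3/2$. The same rates are extremal, with $9/5$ in place of $8/5$.

Much of the effect is present at moderate slowdowns. For the slowdown factors used in [1], the table lists the limit of $\frac85\beta$ as $N\to\infty$, computed from Eq. (14) and rounded down. It is a lower bound on the limiting ratio between adjacent and random placement when 20% of the workers are stragglers.

| Slowdown factor $s$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Ratio is at least | 1.16 | 1.25 | 1.29 | 1.31 |

## V. Fluctuation Analysis for Regular Rates

We now determine which orders attain $T^*$, and how closely. Let $R=2(N-1)$, and choose the time unit so that $\theta=1$. We call a sequence of rings with $N\to\infty$ *regular* if, for a fixed constant $K$,

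$$
1/K\le q_i\le K\qquad\text{for all } i.
$$

Equivalently, all rates lie in $[1+1/K,\,1+K]$. In this section, the constants $c,C>0$ may depend on $K$. By Lemma 4, $T^*=R+O(1)$.

We measure heterogeneity by $v_N=\frac1N\sum_i(q_i-1)^2$. The straggler scenario of [1], with fixed $s>1$ and $N_S/N\to\alpha\in(0,1)$, is regular, since $1/(2s)\le q_i\le N/N_S$. In that scenario $v_N$ has a positive limit.

For each arc, set

$$
Y_I=\sum_{i\in I}(q_i-1),\qquad Z_I=\sum_{i\in I}(1+q_i^2)-R,
$$

so that $\gamma_I(1)=R+Y_I$ and $\gamma_I'(1)=Z_I$. The quantity $Y_I$ approximates the number of tokens that the arc must gain to reach steady state. We call $D=\max_I|Y_I|$ the *imbalance* of the order. Since a full lap sums to zero, $D$ is the range of the partial sums of $q_i-1$.

**Lemma 5.** *For regular rates and every order,*
$$
g_I\ge R+Y_I-CZ_I^2/N\qquad\text{for all arcs } I, \tag{15}
$$
*and*
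$$
\mathbb E\max_I\big(G_I-R-Y_I+cZ_I^2/N\big)^+\le CN^{1/3}(\log N)^{2/3}. \tag{16}
$$

**Proof.** On the whole domain of $\gamma_I$ we have $\gamma_I''\ge2R/(1+K)^3$, which gives Eq. (15).

For $|h|\le h_0=1/(2K)$, Taylor's theorem gives
$$
\gamma_I(1+h)\le R+Y_I+hZ_I+C_1Nh^2,
$$
with $C_1$ depending only on $K$. Take $h=-2cZ_I/N$. Since $|Z_I|\le CN$, we can fix $c$ so small that $|h|\le h_0/2$ and $4cC_1\le1$.

For $0<\lambda\le h_0$, apply Lemma 2 with $w=1+h-\lambda/2$ and $z=1+h+\lambda/2$. It shows that $X_I=G_I-R-Y_I+cZ_I^2/N$ satisfies $\mathbb E\,e^{\lambda X_I}\le e^{C_1N\lambda^3}$. Hence
$$
\mathbb E\max_IX_I^+\le\lambda^{-1}\log\big(1+NR\,e^{C_1N\lambda^3}\big).
$$
The choice $\lambda=h_0(\log N/N)^{1/3}$ gives Eq. (16). ∎

### A. Balanced Orders

**Proposition 4** (Validity of the Steady-State Estimate). *Consider a regular sequence of rings with deterministic orders.*

*(a) We have $0\le\mathbb E[T]-T^*\le D+CN^{1/3}(\log N)^{2/3}$. A greedy rule finds an order with $D\le K$.*

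*(b) We have $\mathbb E[T]/T^*\to1$ if and only if $D/N\to0$.*

**Proof.** The bounds in (a) follow from Proposition 2 and Eq. (16). They imply the "if" part of (b).

1) *The greedy order.* Place the workers one at a time. If the current partial sum of $q_i-1$ is nonnegative, append a worker with $q_i\le1$. Otherwise, append one with $q_i>1$. A suitable worker is always available, since the total sum is zero. The partial sums stay in $[-1,K-1]$, so $D\le K$.

2) *Passing to a limit profile.* Suppose that $\mathbb E[T]/T^*\to1$. Proposition 1 gives $\Lambda\le R+o(N)$. By Eq. (15), uniformly over arcs,
$$
Y_I\le CZ_I^2/N+o(N). \tag{17}
$$
Define points $x_j$, $j\in\mathbb Z$, by $x_0=0$ and $x_j-x_{j-1}=(1+q_j^2)/N$. Let $f_N$ be linear between these points, with $f_N(0)=0$ and $f_N(x_j)-f_N(x_{j-1})=(q_j-1)/N$.

The function $f_N$ is 1-Lipschitz and has period $2+v_N\in[2,1+K^2]$. Its oscillation is $D/N$. Every subsequence has a further subsequence along which the periods converge and $f_N$ converges locally uniformly to a periodic function $f$. It suffices to show that $f$ is constant.

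3) *The profile is constant.* Given $x\in\mathbb R$ and $|h|\le1$, choose $a,b$ with $x_a=x+O(1/N)$ and $x_b=x+2+h+O(1/N)$. For large $N$ we have $1\le b-a\le3N/2+O(1)\le R$. Thus $I=\{a+1,\dots,b\}$ is an arc, and $Z_I=hN+O(1)$. Eq. (17) yields
$$
f(x+2+h)-f(x)\le Ch^2.
$$
At $h=0$, the continuous function $f(x+2)-f(x)$ is nonpositive and has integral zero over a period, so it vanishes. Therefore $f(x+h)-f(x)\le Ch^2$ for all $x$ and $|h|\le1$. Exchanging the two points gives $|f(x+h)-f(x)|\le Ch^2$, so $f$ is constant. ∎

The sorted order has $D=\frac12\sum_i|q_i-1|\ge Nv_N/(2K)$. Applying part (b) along subsequences gives the following.

**Corollary 2.** *For regular rates with $\liminf v_N>0$, the sorted order satisfies $\liminf\mathbb E[T]/T^*>1$. In particular, this holds for a block of adjacent stragglers with any fixed slowdown $s>1$ and any fixed fraction $\alpha\in(0,1)$.*

### B. Limit Distribution for a Random Order

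**Proposition 5** (Completion Time under a Random Order). *Consider regular rates with $v_N\to v>0$, placed in uniformly random order. Let $\ell=2/(2+v)$, and let $B$ be a standard Brownian bridge, extended with period 1. Then*
$$
\frac{T-T^*}{\sqrt N}\ \longrightarrow\ \sqrt v\,\max_{0\le x\le1}\big(B(x+\ell)-B(x)\big)\qquad\text{in distribution.}
$$

**Proof.** Let $n_0=\lfloor R/(2+v_N)\rfloor$, so that $n_0/N\to\ell$. Let $Y^\circ$ be the maximum of $Y_I$ over arcs of length $n_0$. The average over these arcs is zero, so $Y^\circ\ge0$. We find the limit of $Y^\circ/\sqrt N$, and then show that $T=R+Y^\circ+o_P(\sqrt N)$.

1) *Fluctuations of the order.* The numbers $(q_i-1)/\sqrt{Nv_N}$ have sum zero and sum of squares one, and they tend to zero uniformly. Under these conditions, the partial sums of a random permutation converge as a process to a Brownian bridge [21, Thm. 24.1]. Thus $Y^\circ/\sqrt N$ has the stated limit, and $D=O_P(\sqrt N)$.

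The numbers $1+q_i^2$ are bounded and have mean $2+v_N$. Hoeffding's inequality for sampling without replacement [22] and a union bound give
$$
\max_I\big|Z_I-(2+v_N)(|I|-n_0)\big|=O_P\big(\sqrt{N\log N}\big). \tag{18}
$$

2) *Upper bound.* Conditioning on the order and using Eq. (16),
$$
T-R\le\max_I\big(Y_I-cZ_I^2/N\big)+o_P(\sqrt N).
$$
By Eq. (18), with probability tending to one, all arcs whose length differs from $n_0$ by more than $N^{0.8}$ satisfy $Y_I-cZ_I^2/N\le D-cN^{0.6}<0$. For the remaining arcs, $Y_I\le Y^\circ+o_P(\sqrt N)$ uniformly, because the limit of the partial sum process is continuous. Hence $T\le R+Y^\circ+o_P(\sqrt N)$.

3) *Lower bound.* Let $I$ be an arc of length $n=n_0$ that attains $Y^\circ$, chosen as a function of the order alone. By Eq. (18), $|Z_I|\le N^{0.6}$ with probability tending to one. Fix any sequence of orders with this property.

Let $m=R-n+1$, and let $z_0$ minimize $\tilde\gamma(z)=\gamma_I(z)+1/z$. We use the following result of El Karoui [12, Thm. 1] for the matrix $W$ of Lemma 1. If $m/n\ge1$ is bounded, the rates are bounded away from 0 and $\infty$, and $\limsup z_0/\min_{i\in I}\mu_i<1$, then
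$$
\frac{\lambda_{\max}(W)-\tilde\gamma(z_0)}{(\tilde\gamma''(z_0)/2)^{1/3}}
$$
converges to the Tracy–Widom distribution as $m\to\infty$.

Here $m/n\to1+v>1$. Also, $\tilde\gamma'(1)=Z_I-1$ and $\tilde\gamma''\ge2R/(1+K)^3$, so $z_0\to1$. Since all rates lie in $[1+1/K,1+K]$, the hypotheses hold and $\tilde\gamma''(z_0)=O(N)$. With Eq. (15),
$$
T\ \ge\ G_I\ =\ \tilde\gamma(z_0)+O_P(N^{1/3})\ \ge\ R+Y^\circ-CN^{0.2}-O_P(N^{1/3}).
$$
This holds along every sequence of orders with $|Z_I|\le N^{0.6}$, and hence uniformly over such orders. Averaging over the order gives $T\ge R+Y^\circ-o_P(\sqrt N)$. Since $T^*=R+O(1)$, the proof is complete. ∎

The limit is positive almost surely, since the increments $B(x+\ell)-B(x)$ average to zero over $x$ and do not vanish identically. On this scale, the excess is determined by the order alone, through the arc of relative length $\ell$ with the largest shortage of tokens.

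## VI. Conclusions

We analyzed how the order of the workers affects Ring AllReduce with independent exponential delays. The steady-state estimate of [1] is asymptotically the expected completion time of the best order, and a random shuffle attains it. Sorting by speed is asymptotically worst, and the largest possible cost of a poor order converges to a factor of $4/3$. For regular heterogeneous rates, the excess over the estimate is of order $N$ for the sorted order, of order $\sqrt N$ for a random order, and $O(N^{1/3}(\log N)^{2/3})$ for a greedily balanced order.

The optimality statements are asymptotic: we have not identified the exactly best and worst orders for a fixed $N$, nor proved a matching lower bound for the balanced order. The sharp constant for other delay distributions, where the steady-state throughput may itself depend on the order, remains open.
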